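\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\W}{\mathrm{WLC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Proba}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step~#1.}}

\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Rem}[The]{Remark}
\numberwithin{equation}{section}

\title{Relative entropy is the most optimistic cost for worst-case importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The choice of an importance proposal is studied for a convex class of targets defined through a statistic with atomless conditional measures. C\'erou, H\'eas and Rousset showed that, when cost is measured by relative entropy, the entropy minimizer of the class is worst-case optimal and saves its own entropy $h_\ast$ over the reference measure. We ask how far this extends to other costs, allowing any lower semicontinuous divergence that satisfies data processing. Suppose that the cost is normalized on rare events and that the minimizer has a bounded log-density. In the limit of expensive targets, we prove that no cost and no proposal guarantee a saving larger than $h_\ast$. Among costs that scale like a log-sample size, relative entropy is the only one to reach this bound on a given class if and only if that log-density is non-lattice. In the same limit, for the R\'enyi entropies of all other positive orders and for the Poissonized sample size itself, the reference is the unique optimal proposal whenever the class contains a bounded positive density. Finally, at a fixed level of any cost, either the sublevel set is one of relative entropy, or the reference is the unique optimum for every class containing a density uniformly close enough to $1$.
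\end{abstract}

\tableofcontents

\section{Introduction}

In \emph{importance sampling}, one draws from a \emph{proposal} $\mu$ and reweights the draws so as to integrate against a \emph{target} $\eta$. The proposal often has to be fixed when little is known about the target: it belongs to a convex class $\calC$, and it could be sampled at some maximal cost from a \emph{reference} distribution $\pi$. How much does the knowledge of $\calC$ save?\medskip

C\'erou, H\'eas and Rousset~\cite{CHR} answered this question in the following setting, which will also be ours.
\begin{itemize}
\item[(H)] There are a measurable map $T:E\to F$ and a convex set $\calC_T\subset\Proba(F)$ such that $\calC=\{\eta: T\sharp\eta\in\calC_T\}$, and the conditional distributions $\pi(\,\cdot\mid T=t)$ are atomless for $T\sharp\pi$-almost all $t$.
\end{itemize}
Given a way $D(\eta\mid\mu)$ of measuring the logarithm of the cost, define the \emph{worst-case log-cost}
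\begin{equation}\label{eq:wlc}
\W^D_h(\mu\mid\pi)=\sup_{\eta\in\calC,\ D(\eta\mid\pi)\le h}D(\eta\mid\mu)-h,
\end{equation}
and let $\W^D_\infty=\limsup_{h\to\infty}\W^D_h$. The reference always achieves a value at most $0$. In~\cite{CHR}, $D$ is the relative entropy $\Ent$. If $\mu_\ast$ minimizes $\Ent(\,\cdot\mid\pi)$ over $\calC$, with finite minimum $h_\ast$, it is shown there that for $h\ge h_\ast$ the unique minimizer of~\eqref{eq:wlc} is $\mu_\ast$, with value $-h_\ast$.\medskip

Relative entropy is adopted in~\cite{CHR} as a definition of the log-cost. The motivation is the theorem of Chatterjee and Diaconis~\cite{CD}, by which the required sample size is about $\e^{\Ent(\eta\mid\mu)}$ when the log-weights are concentrated. The variance, the other R\'enyi entropies and the sample size itself are discussed there too, but the min-max problem is solved only for $\Ent$. One may hope that the saving $h_\ast$ persists for these costs, or that another cost reveals a larger one. We consider all lower semicontinuous $D$ satisfying the data processing inequality, and prove three theorems under (H).\medskip

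The first one (Theorem~\ref{th:main1}) is a lower bound over all costs and all proposals. Normalize $D$ so that conditioning on an event of probability $\e^{-h}$ costs $h$, and assume that $\ln(\mu_\ast/\pi)$ is bounded under $\mu_\ast$. Then
\[
\W^D_\infty(\mu\mid\pi)\ \ge\ -h_\ast+\Ent(\mu_\ast\mid\mu).
\]
The saving found in~\cite{CHR} is therefore the largest possible. The equality case is rigid. If $D$ scales like a log-sample size, and reaches $-h_\ast$ on \emph{one single} such class for which $\ln(\mu_\ast/\pi)$ is non-lattice, then $D=\Ent$ on all pairs of distributions. The arithmetic condition is necessary: on every lattice class, another such cost reaches $-h_\ast$.\medskip

The second one (Theorem~\ref{th:main2}) places the usual alternatives at the opposite extreme. Let $D$ be a R\'enyi entropy of positive order other than $1$, or the logarithm of the mean size of a Poisson sample needed to estimate the normalizing constant to a given accuracy. If $\calC$ contains a bounded positive density, then
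\[
\W^D_\infty(\mu\mid\pi)=\ln\|\pi/\mu\|_\infty\qquad\text{for every proposal }\mu .
\]
The right hand side does not involve the class. However large $h_\ast$ is, nothing is saved, and $\mu_\ast$ is strictly worse than $\pi$ unless the two coincide. The effect is also present at finite $h$. In Section~\ref{sec:coin} we give rare events of probability $2^{-n}$ for which relative entropy predicts fewer than $1.76^n$ samples. In the worst case, every proposal needs at least $2^n$, and $\mu_\ast$ needs more than $4^n$.\medskip

The third one (Theorem~\ref{th:main3}) needs neither a normalization nor a limit. For each $h$, either $\{D\le h\}$ is a sublevel set of relative entropy, or $\pi$ is the unique optimal proposal for all classes that contain a density uniformly close enough to $1$.\medskip

These obstructions arise when $\Ent$ is replaced in both places in~\eqref{eq:wlc}. If it is kept in the constraint, then $\mu_\ast$ remains optimal for every cost in the objective (Proposition~\ref{pr:keep}). A user who cares about sample size can thus rely on $\mu_\ast$, provided that what is known about the target is an entropy bound.\medskip

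Let us discuss earlier work. Failures of exponential tilting on particular rare events go back at least to Glasserman and Wang~\cite{GW}, and defensive mixtures~\cite{Hes} are a standard remedy. Math\'e and Novak~\cite{MN} showed that sampling from the reference is optimal in order when only a bound on the oscillation of the density is known. Block and Polyanskiy~\cite{BP} and Block and Shetty~\cite{BS} bound the sample size under an $f$-divergence constraint, for a given proposal. These results do not optimize the proposal against a class $\calC$ that excludes the reference.

Relative entropy has been characterized by axioms on projection rules~\cite{Cs91}, by data processing among Bregman divergences~\cite{Jiao}, and recently by a moment-matching projection property among $f$-divergences~\cite{BLG}. Additive divergences satisfying data processing are studied in~\cite{GT,MPST}. We assume no additivity, convexity, smoothness or integral form, and no rule for choosing the proposal. The closest analogue of our rigidity statement is the \emph{collapse to the mean} of law-invariant functionals~\cite{BKMS,Lie}. The versions known to us use a convexity-type property or a control along a whole ray. Here only one increment is controlled, which is why an arithmetic condition appears.\medskip

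Section~\ref{sec:costs} defines costs and constructs hard targets. Section~\ref{sec:main} contains the three theorems and the example. Section~\ref{sec:two} treats different costs in the objective and in the constraint. Two technical lemmas are proved in the appendices.

\section*{Notation}
All spaces are standard Borel. We write $T\sharp\eta$ for a push-forward, $\eta(\varphi)$ for an integral, $\eta/\pi$ for a density, and $f\pi$ for the measure with density $f$. A Markov kernel $K$ acts on measures by $\eta K$ and on functions by $Ky$. A function or random variable is \emph{simple} if it takes finitely many real values. A \emph{positive pair} $(p,m)$ consists of two probability vectors with positive entries on the same finite set. A law on $\R$ is \emph{lattice} if it is carried by some set $a+b\mathbb{Z}$.

\section{Costs of importance sampling}\label{sec:costs}

We will use the Pythagorean inequality~\cite{Cs75}: if $\calC$ is convex and contains an entropy minimizer $\mu_\ast$ with $h_\ast=\Ent(\mu_\ast\mid\pi)<\infty$, then
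\begin{equation}\label{eq:pyth}
\Ent(\eta\mid\pi)\ge\Ent(\eta\mid\mu_\ast)+h_\ast\qquad\text{for all }\eta\in\calC .
\end{equation}

\subsection{Definition}

A \emph{cost} assigns a number $D(\eta\mid\mu)\in[0,\infty]$ to each pair of probabilities on a common space, in such a way that $D(\mu\mid\mu)=0$ and
\begin{itemize}
\item[(a)] $D(\eta K\mid\mu K)\le D(\eta\mid\mu)$ for every Markov kernel $K$;
\item[(b)] on each space, $D$ is jointly lower semicontinuous in total variation.
\end{itemize}
Property (a) says that averaging out part of the randomness in the weights does no harm. A cost is \emph{normalized} if
\begin{itemize}
\item[(c)] $D(\mu(\,\cdot\mid A)\mid\mu)=-\ln\mu(A)$ whenever $\mu(A)>0$.
\end{itemize}
Let $\dagger$ be a point added to the space, and put $\mu^s=\e^{-s}\mu+(1-\e^{-s})\delta_\dagger$. This proposal wastes all but a fraction $\e^{-s}$ of its draws, so it should need $\e^s$ times more of them. A cost is \emph{homogeneous} if
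\begin{itemize}
\item[(d)] $D(\eta\mid\mu^s)=D(\eta\mid\mu)+s$ for all pairs and all $s\ge0$.
\end{itemize}
Homogeneous costs are normalized. Indeed, if $\eta=\mu(\,\cdot\mid A)$ and $\mu(A)=\e^{-s}$, each of the pairs $(\eta,\mu)$ and $(\eta,\eta^s)$ is the image of the other by a kernel.

\begin{Lem}\label{lem:finite}
For any cost, $D(\eta\mid\mu)$ is the supremum of $D(p\mid m)$ over the positive pairs of the form $(\eta K,\mu K)$.
\end{Lem}
\begin{proof}
Let $\lambda=(\eta+\mu)/2$. Partition the space according to the value of $\lfloor n\,\eta/\lambda\rfloor$, and let $p_n,m_n$ be the vectors of masses of the cells. Spreading the mass of each cell $B$ according to $\lambda(\,\cdot\mid B)$ maps $(p_n,m_n)$ to a pair that converges to $(\eta,\mu)$. Hence $D(\eta\mid\mu)\le\liminf_n D(p_n\mid m_n)$. Mixing $p_n$ and $m_n$ with a vanishing amount of the uniform vector makes them positive, and (b) applies again. The reverse inequality is (a).
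\end{proof}

\subsection{R\'enyi entropies and sample size}

The R\'enyi entropies $\Ent_\alpha$, $\alpha\in(0,\infty]$, satisfy (a) and (b), see~\cite{vEH}, and they are clearly homogeneous. For $\eta\ll\mu$ and $\alpha\ne1,\infty$, they are given by $\frac1{\alpha-1}\ln\eta\big((\eta/\mu)^{\alpha-1}\big)$. Moreover $\Ent_1=\Ent$ and $\Ent_\infty(\eta\mid\mu)=\inf\{c:\eta\le\e^c\mu\}$. The variance of the weights is $\e^{\Ent_2}-1$.\medskip

To make the sample size a continuous parameter, let $(X_i)$ be an i.i.d.\ sample from $\mu$ whose size is Poisson with mean $N$. Let $Y$ be the density of the absolutely continuous part of $\eta$ with respect to $\mu$, and set
\[
\Delta_N(\eta\mid\mu)=\E\Big(1-\frac1N\sum_iY(X_i)\Big)_+ .
\]
If $\eta\ll\mu$, then $2\Delta_N$ is the mean absolute relative error of the importance sampling estimator of the normalizing constant. For $\delta\in(0,1)$, define
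\[
N_\delta(\eta\mid\mu)=\inf\{N>0:2\Delta_N(\eta\mid\mu)\le\delta\},\qquad D_\delta=\ln(N_\delta/n_\delta),
\]
where $n_\delta=N_\delta(\mu\mid\mu)\in[\ln2,\delta^{-2}]$ depends only on $\delta$.

\begin{Lem}\label{lem:size}
$\Delta_N$ is non-increasing in $N$, and $D_\delta$ is a homogeneous cost.
\end{Lem}
\begin{proof}
Compare the Poisson process of intensity $N\mu$ with the same process plus one independent point of law $\eta$. By Mecke's formula, the absolutely continuous part of the second law has density $\frac1N\sum_iY(X_i)$ with respect to the first. So $\Delta_N$ is their total variation distance. It cannot increase if all points are moved by a kernel, or if an independent Poisson process is superposed. This gives (a) and the monotonicity in $N$. By coupling, $\Delta_N(\eta\mid\mu)$ is continuous in $(N,\eta,\mu)$. Thus $\{N_\delta\le N\}=\{2\Delta_N\le\delta\}$ is closed, which gives (b). Finally $\Delta_N(\eta\mid\mu^s)=\Delta_{N\e^{-s}}(\eta\mid\mu)$, which gives (d).
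\end{proof}

\subsection{Log-weights and hard targets}

Let $L\ge0$ be a simple random variable. We define $\Psi_D(L)$, the cost of a pair whose log-weight under the target is distributed as $L$, by
\[
\Psi_D(L)=D(p\mid m),\qquad p_l=\P(L=l),\quad m_l=\e^{-l}p_l,
\]
with $p_\dagger=0$ and $m_\dagger=1-\E\,\e^{-L}$. For instance $\Psi_{\Ent}(L)=\E L$.

Suppose that $(p',m')$ is a pair on a finite set, and that $L=\ell(J)$ with $J\sim p'$. Then
\begin{equation}\label{eq:compare}
m'_j\le\e^{-\ell(j)}p'_j\ \text{ whenever }p'_j>0\quad\Longrightarrow\quad D(p'\mid m')\ge\Psi_D(L).
\end{equation}
To see this, merge the indices of $\{p'>0\}$ with the same value of $\ell$, and use the $m'$-mass of $\{p'=0\}$ to fill the deficits and the point $\dagger$. If the inequalities on the left are equalities, this kernel can be undone, and $D(p'\mid m')=\Psi_D(L)$. Taking $J=(L,L')$ shows that $L\le L'$ implies $\Psi_D(L)\le\Psi_D(L')$.

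If $D$ is normalized, $\Psi_D(s)=s$ for constants $s\ge0$. If $D$ is homogeneous, $\Psi_D(L+s)=\Psi_D(L)+s$, and we use this identity to extend $\Psi_D$ to all simple variables.\medskip

All our targets come from the next lemma, proved in Appendix~\ref{app:pur}.

\begin{Lem}\label{lem:pur}
Assume (H). Let $K$ be a kernel from $E$ to a finite set $I$, and let $y\in[0,\infty)^I$ be such that $\eta_0=(Ky)\pi\in\calC$. Put $m=\pi K$ and $p_i=y_im_i$. For every proposal $\mu$, there are disjoint sets $A_i$ with $\pi(A_i)=m_i$ and $\mu(A_i)\le(\mu K)_i$ such that $\eta=\sum_iy_i\one_{A_i}\pi$ satisfies $T\sharp\eta=T\sharp\eta_0$, hence $\eta\in\calC$, and
\[
D(\eta\mid\pi)=D(p\mid m),\qquad D(\eta\mid\mu)\ge D(p\mid\mu K)\qquad\text{for every cost }D.
\]
\end{Lem}

For later use we allow a second cost $D'$ in the constraint, and write
\[
\W_h^{D,D'}(\mu\mid\pi)=\sup_{\eta\in\calC,\ D'(\eta\mid\pi)\le h}D(\eta\mid\mu)-h ,
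\]
with $\W_\infty^{D,D'}$ the corresponding upper limit.

From now on, a proposal is decomposed as $\mu=g\pi+\mu_\perp$, where $\mu_\perp$ is carried by a $\pi$-null set $E_0$. Given $\eta_0\in\calC$ with bounded density, we call a simple function $z$ on $E$ \emph{compatible} if
\[
\eta_0(g\one_{z=a})\le\e^{-a}\,\eta_0(z=a)\qquad\text{for all }a\in\R .
\]
For example, $g$ is $\eta_0$-integrable, so there are conditional expectations $g_k$ of $g$ under $\eta_0$, along finite partitions, that converge to $g$ in $L^1(\eta_0)$. For $\eps>0$ the functions
\begin{equation}\label{eq:zk}
z_k=-\ln(g_k+\eps)
\end{equation}
are then compatible.

Replacing $\pi$ with $\mu$ adds $-\ln g$ to the log-weight. The next lemma says that the adversary may couple this increment with the original log-weight in any way.

\begin{Lem}\label{lem:step}
Assume (H). Let $D,D'$ be normalized costs, let $\eta_0\in\calC$ have a bounded density, and let $z$ be compatible. For every real $w>\W_\infty^{D,D'}(\mu\mid\pi)$ there is $s_0$ such that
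\[
\Psi_D(L+Z)\le\Psi_{D'}(L)+w
\]
for all jointly distributed simple variables $L\ge s_0$ and $Z\sim z\sharp\eta_0$.
\end{Lem}
\begin{proof}
Take a bounded version $f$ of $\eta_0/\pi$ that vanishes on $E_0$. Choose $s_0\ge\max(\ln\sup f,\sup|z|)$ such that $\W_h^{D,D'}(\mu\mid\pi)\le w$ for $h\ge s_0$. Let $I$ consist of $\dagger$ and of the atoms $(l,a)$ of $(L,Z)$. Set
\[
K(x,(l,a))=\e^{-l}\,\P(L=l\mid Z=a)\,f(x)\one_{z(x)=a},\qquad y_{(l,a)}=\e^l,
\]
give the remaining mass to $\dagger$, and set $y_\dagger=0$. Then $Ky=f$ $\pi$-almost everywhere, $p$ is the law of $(L,Z)$, and
\[
m_{(l,a)}=\e^{-l}p_{(l,a)},\qquad (\mu K)_{(l,a)}\le\e^{-l-a}p_{(l,a)} .
\]
By Lemma~\ref{lem:pur} and~\eqref{eq:compare}, some $\eta\in\calC$ has $D'(\eta\mid\pi)=\Psi_{D'}(L)$ and $D(\eta\mid\mu)\ge\Psi_D(L+Z)$. It remains to take $h=\Psi_{D'}(L)\in[s_0,\infty)$.
\end{proof}

\section{Main results}\label{sec:main}

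\subsection{The general lower bound and its equality case}

\begin{The}\label{th:main1}
Assume (H).
\begin{itemize}
\item[(i)] For every normalized cost $D$, every proposal $\mu$, and every $\eta_0\in\calC$ with bounded density,
\[
\W^D_\infty(\mu\mid\pi)\ge\Ent(\eta_0\mid\mu)-\Ent(\eta_0\mid\pi).
\]
\end{itemize}
Assume moreover that $\calC$ contains an entropy minimizer $\mu_\ast=\rho\pi$, and that the law $\lambda$ of $-\ln\rho$ under $\mu_\ast$ has compact support. Then (i) gives $\W^D_\infty(\mu\mid\pi)\ge-h_\ast+\Ent(\mu_\ast\mid\mu)$, and the following holds.
\begin{itemize}
\item[(ii)] Let $\lambda$ be non-lattice. If a normalized cost and a proposal satisfy $\W^D_\infty(\mu\mid\pi)=-h_\ast$, then $\mu=\mu_\ast$ and, for every positive pair,
\begin{equation}\label{eq:asympt}
\lim_{s\to\infty}\big(D(p\mid m^s)-s\big)=\Ent(p\mid m).
\end{equation}
If $D$ is also homogeneous, then $D=\Ent$.
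\item[(iii)] Let $\lambda$ be lattice. Then there is a homogeneous cost $D\ne\Ent$ with $\W^D_\infty(\mu_\ast\mid\pi)=-h_\ast$.
\end{itemize}
\end{The}

\begin{Rem}
The compact support assumption holds for Gibbs minimizers $\mu_\ast\propto\e^{\langle\beta,T\rangle}\pi$ with bounded $T$, as in~\cite[Section~4]{CHR}. Homogeneity cannot be dropped from the last claim of (ii): the normalized cost $\max(\Ent,\min(\Ent_\infty,1))$ also reaches $-h_\ast$.
\end{Rem}

We will apply Lemma~\ref{lem:step} many times, with increments coupled so that their sum is almost prescribed. The couplings are built in Appendix~\ref{app:coupling}.

\begin{Lem}\label{lem:coupling}
Let $\lambda$ be a law with mean $\bar\lambda$, carried by a compact interval of length $b$.
\begin{itemize}
\item[(i)] For every $n$ there are $Z_1,\dots,Z_n$, each of law $\lambda$, with $|\sum_jZ_j-n\bar\lambda|\le b$.
\item[(ii)] Let $\lambda$ be non-lattice, let $V$ be a centered simple variable, and let $\eps>0$. For some $n$, on an extension of the probability space, there are $Z_1,\dots,Z_n$, each of law $\lambda$, with $|\sum_jZ_j-n\bar\lambda-V|\le\eps$ almost surely.
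\end{itemize}
\end{Lem}

\begin{proof}[Proof of Theorem~\ref{th:main1}]
Write $\Psi=\Psi_D$. Let $z$ be compatible and let $w>\W^D_\infty(\mu\mid\pi)$ be real. Iterating Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:iter}
\Psi(L+Z_1+\dots+Z_n)\le\Psi(L)+nw
\end{equation}
whenever each $Z_j$ has law $z\sharp\eta_0$ and $L\ge s_0+n\sup|z|$ is simple.

\step{1} We prove (i). We may assume $\W^D_\infty(\mu\mid\pi)<\infty$. In~\eqref{eq:iter}, take for $L$ a large constant $s$ and use the coupling of Lemma~\ref{lem:coupling}(i). Monotonicity and normalization give $s+n\eta_0(z)-b\le s+nw$. Since $n$ is arbitrary, $w\ge\eta_0(z)$.

Apply this to the functions~\eqref{eq:zk}. The logarithm is Lipschitz on $[\eps,\infty)$, so $w\ge-\eta_0(\ln(g+\eps))$. As $\eps\downarrow0$, monotone convergence yields
\[
w\ge-\eta_0(\ln g)=\Ent(\eta_0\mid\mu)-\Ent(\eta_0\mid\pi).
\]

\step{2} We prove (ii). By (i), $\mu=\mu_\ast$. Take $\eta_0=\mu_\ast$, so that $g=\rho$ and $\bar\lambda=-h_\ast$. We claim that
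\begin{equation}\label{eq:claim}
\lim_{s\to\infty}\big(\Psi(s+V)-s\big)=0\qquad\text{for every centered simple }V .
\end{equation}
Fix $\eps>0$, and take $n$ and $(Z_j)$ from Lemma~\ref{lem:coupling}(ii). Let $z$ be $-\ln\rho$ rounded down to a multiple of $\eps/n$. After modification on a $\mu_\ast$-null set, $z$ is simple, and it is compatible because $g\le\e^{-z}$. Round the $Z_j$ in the same way. Their sum is then at least $V-nh_\ast-2\eps$. With $w=-h_\ast+\eps/n$, inequality~\eqref{eq:iter} gives
\begin{equation}\label{eq:move}
\Psi(L+V-nh_\ast-2\eps)\le\Psi(L)-nh_\ast+\eps
\end{equation}
for all simple $L$ with $\min L$ large enough.

The choice $L=s+nh_\ast+2\eps$ shows that $\Psi(s+V)\le s+3\eps$ for large $s$. Next write~\eqref{eq:move} for $-V$, with its own $n$, and choose $L=s+V$. This shows that $\Psi(s+V)\ge s-3\eps$ for large $s$, and~\eqref{eq:claim} follows.

Given a positive pair, let $J\sim p$ and $V=\ln(p_J/m_J)-\Ent(p\mid m)$. For large $s$ we have $D(p\mid m^s)=\Psi(s+\Ent(p\mid m)+V)$, whence~\eqref{eq:asympt}. If $D$ is homogeneous, it thus agrees with $\Ent$ on positive pairs, and on all pairs by Lemma~\ref{lem:finite}.

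\step{3} We prove (iii). Choose $\omega>0$ such that $\rho^{i\omega}$ is $\mu_\ast$-almost surely constant, and $c>0$ with $c(\omega+\omega^2)\le1$. Define
\[
D(\eta\mid\mu)=\Ent(\eta\mid\mu)+c\Big(\big|\eta\big((\eta/\mu)^{i\omega}\big)\big|-1\Big)
\]
if $\eta\ll\mu$, and $D(\eta\mid\mu)=\infty$ otherwise. This is the supremum over $\theta\in\R$ of the $f$-divergences with generators
\[
\Phi_\theta(y)=y\ln y+cy\big(\cos(\omega\ln y+\theta)-1\big).
\]
These generators are superlinear, and convex since $y\Phi_\theta''(y)\ge1-c(\omega+\omega^2)$. Such divergences satisfy (a) and (b), and so does their supremum. It is clear that $D(\mu\mid\mu)=0$, that (d) holds, and that $D\neq\Ent$. Non-negativity follows from (a).

If $\eta\in\calC$ and $D(\eta\mid\pi)<\infty$, then $\eta\ll\mu_\ast$ by~\eqref{eq:pyth}. By the choice of $\omega$, the correction terms in $D(\eta\mid\pi)$ and $D(\eta\mid\mu_\ast)$ are equal. So~\eqref{eq:pyth} gives $D(\eta\mid\mu_\ast)\le D(\eta\mid\pi)-h_\ast$. Together with (i), this shows that $\W_\infty^D(\mu_\ast\mid\pi)=-h_\ast$.
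\end{proof}

\subsection{No saving for R\'enyi entropies and sample size}

For the usual alternatives to relative entropy, the worst-case log-cost of every proposal can be computed.

\begin{The}\label{th:main2}
Assume (H), and that $\calC$ contains a target $\eta_0$ whose density is bounded and $\pi$-almost everywhere positive. Let $D=\Ent_\alpha$ with $\alpha\in(0,\infty]\setminus\{1\}$, or $D=D_\delta$ with $\delta\in(0,1)$. Then for every proposal $\mu$,
\[
\W_\infty^D(\mu\mid\pi)=\Ent_\infty(\pi\mid\mu).
\]
In particular, the minimum is $0$ and is attained only at $\mu=\pi$.
\end{The}

\begin{proof}
The idea is that, for these costs, a part of the target with arbitrarily small mass can determine the whole cost. The adversary places it where the proposal is thinnest.

\step{1} Suppose that $\pi\le\e^c\mu$ with $c>0$. Sending $\dagger$ to the probability $(\mu-\e^{-c}\pi)/(1-\e^{-c})$ maps $(\eta,\pi^c)$ to $(\eta,\mu)$. Hence $D(\eta\mid\mu)\le D(\eta\mid\pi)+c$. This proves the upper bound, in fact for all homogeneous costs.

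\step{2} Fix a real $c<\Ent_\infty(\pi\mid\mu)$. The set $\{g\le\e^{-c}\}$ has positive measure under $\pi$, hence under $\eta_0$. As $\eta_0$ is atomless, this set contains a set $B$ with $\eta_0(B)=\tau\in(0,\delta/2)$; in the R\'enyi case we only ask that $\tau\in(0,1)$. Let $z=c$ on $B$ and $z=c'$ elsewhere, with $c'<c$ so negative that $z$ is compatible. Let $Z\sim z\sharp\eta_0$ be defined on an atomless space, and put $G=\{Z=c\}$. By Lemma~\ref{lem:step} and homogeneity, it suffices to find simple variables $L_M$ such that
\begin{equation}\label{eq:goal}
\lim_{M\to\infty}\big(\Psi_D(L_M+Z)-\Psi_D(L_M)\big)=c .
\end{equation}

For $D=\Ent_\alpha$ we have $\Psi_D(L)=\frac1{\alpha-1}\ln\E\,\e^{(\alpha-1)L}$, or $\max L$ if $\alpha=\infty$. Take $L_M=-M\one_{G^c}$ if $\alpha>1$, and $L_M=M\one_{G^c}$ if $\alpha<1$. Only the event $G$ contributes in the limit, so~\eqref{eq:goal} holds.

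\step{3} Let $D=D_\delta$. For simple $L$, the number $n_\delta\e^{\Psi_D(L)}$ is the smallest $N$ such that
\[
\Delta_N(L):=\E\Big(1-\sum_l\frac{\e^l}{N}P_l\Big)_+\le\frac\delta2,
\]
where the $P_l$ are independent Poisson variables with means $N\e^{-l}\P(L=l)$. Put $u=(\delta-\tau)/2$. Let $L_M$ be $0$ on $G$, $M$ on a subset of $G^c$ of probability $u$, and $-M$ elsewhere. As $M\to\infty$ with $N$ fixed, the terms $l=M$ and $l=-M$ converge in probability to $0$ and $1-\tau-u$. The same holds for the corresponding terms of $L_M+Z$. Therefore
\[
\Delta_N(L_M)\to\phi(N),\qquad\Delta_N(L_M+Z)\to\phi(N\e^{-c}),
\]
where $\phi(N)=\E(u+\tau-P/N)_+$ and $P$ is Poisson with mean $N\tau$.

The function $\phi$ is continuous, and non-increasing by Lemma~\ref{lem:size}. Its limits at $0$ and $\infty$ are $u+\tau>\delta/2$ and $u<\delta/2$. Between consecutive multiples of $1/(u+\tau)$, it equals $\e^{-N\tau}$ times a polynomial, so it cannot equal $\delta/2$ on an interval. Hence it takes this value at exactly one point $N_0$. The sample sizes of $L_M$ and $L_M+Z$ then converge to $N_0$ and $\e^cN_0$, which is~\eqref{eq:goal}.
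\end{proof}

\subsection{An alternative at a fixed level}

We now consider an arbitrary cost and a fixed $h$. Recall that $\W^D_h(\pi\mid\pi)\le0$.

\begin{The}\label{th:main3}
Let $D$ be a cost and let $h\in[0,\infty)$. Exactly one of the following holds.
\begin{itemize}
\item[(i)] There is $r\in[0,\infty]$ such that, for all pairs, $D(\eta\mid\mu)\le h$ if and only if $\Ent(\eta\mid\mu)\le r$.
\item[(ii)] There is $\eps>0$ with the following property. If $(E,\pi,\calC)$ satisfies (H) and $\calC$ contains some $f\pi$ with $|f-1|\le\eps$, then $\W_h^D(\mu\mid\pi)>0$ for all $\mu\ne\pi$.
\end{itemize}
In particular, (ii) holds for some $h$ unless $D$ is a non-decreasing function of $\Ent$.
\end{The}

\begin{Rem}
The restriction to classes near $\pi$ is needed, and $\eps$ must depend on $D$. Indeed, for $D=(1-t)\Ent+t\,\Ent_\infty$, inequality~\eqref{eq:pyth} gives
\[
\W^D_h(\mu_\ast\mid\pi)\le-(1-t)h_\ast+t\,\Ent_\infty(\pi\mid\mu_\ast).
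\]
This is negative for small $t$ whenever $h_\ast>0$ and $\Ent_\infty(\pi\mid\mu_\ast)<\infty$. For the same reason, Theorem~\ref{th:main2} does not hold for every homogeneous cost other than $\Ent$.
\end{Rem}

\begin{proof}[Proof of Theorem~\ref{th:main3}]
Let $\pi$ be uniform on $[0,1]$, let $\eps\in(0,1)$, and let $\calC=\{\eta:\eta([0,\frac12])=\frac{1+\eps}2\}$. Then $\mu_\ast$ has density $1\pm\eps$. Under (i), inequality~\eqref{eq:pyth} gives $\W^D_h(\mu_\ast\mid\pi)\le0$. So (i) excludes (ii).

Assume now that (ii) fails. For every $\eps>0$ there are then $(E,\pi,\calC)$ satisfying (H), a target $f\pi\in\calC$ with $|f-1|\le\eps$ everywhere, and $\mu\ne\pi$, such that
\begin{equation}\label{eq:noharm}
\eta\in\calC,\ \ D(\eta\mid\pi)\le h\quad\Longrightarrow\quad D(\eta\mid\mu)\le h .
\end{equation}
The supremum of $\mu(\zeta)$ over measurable $\zeta:E\to[-1,1]$ with $\pi(\zeta)=0$ is positive. Choose such a $\zeta$ for which $a=\mu(\zeta)$ is at least half of the supremum. Then $0<a\le1$ and $|\mu(f-1)|\le2\eps a$.

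\step{1} Fix a positive probability vector $p$ on a finite set $I$ with $|I|\ge3$. The set $\calS=\{m:D(p\mid m)\le h\}$ is closed. We show that it is stable under small moves that are almost tangent to the level sets of $\Ent(p\mid\cdot\,)$.

Let $\mathcal M$ be the set of positive probability vectors $m\ne p$. For $w\in\R^I$ and $m\in\mathcal M$, let $v_w(m)$ be the orthogonal projection of $w$ on the tangent space
\[
\Big\{v:\ \sum_iv_i=0,\ \ \sum_ip_iv_i/m_i=0\Big\}.
\]
Let $u(m)=(p-m)\big/\sum_i\frac{(p_i-m_i)^2}{m_i}$, so that $\sum_iu_i=0$ and $\sum_ip_iu_i/m_i=1$. Both vector fields are smooth on $\mathcal M$. For fixed $w$ and small $\eps$, uniformly over $m$ in a compact subset of $\mathcal M$,
\[
K(x,\cdot\,)=m+\sqrt\eps\,\zeta(x)\,v_w(m)+(f(x)-1)\,u(m)
\]
is a Markov kernel. It satisfies $\pi K=m$ and $K(p/m)=f$. By Lemma~\ref{lem:pur} with $y=p/m$, and by~\eqref{eq:noharm}, $m\in\calS$ implies $\mu K\in\calS$. Moreover
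\begin{equation}\label{eq:euler}
\mu K=m+\tau\big(v_w(m)+\kappa\,u(m)\big),\qquad\tau=a\sqrt\eps,\quad|\kappa|\le2\sqrt\eps,
\end{equation}
where $\tau$ and $\kappa$ do not depend on $m$.

\step{2} For $0<t<\infty$, let $\Sigma=\{m:\Ent(p\mid m)=t\}$. We claim that $\Sigma$ is either contained in $\calS$ or disjoint from it. The function $\Ent(p\mid\cdot\,)$ is smooth, strictly convex, and infinite on the boundary of the simplex. So $\Sigma$ is a compact smooth hypersurface of $\mathcal M$. It bounds a convex body of dimension at least $2$, and is therefore connected.

The flow of $v_w$ preserves $\Sigma$; let $\Phi^w$ be its time-one map. Formula~\eqref{eq:euler} is an Euler scheme for this flow, with step $\tau\le\sqrt\eps$ and an error $O(\sqrt\eps)$ in the vector field. Start it at $m\in\Sigma\cap\calS$. By the discrete Gronwall lemma, for small $\eps$ the first $\lfloor1/\tau\rfloor$ iterates stay in a fixed compact neighborhood of $\Sigma$ in $\mathcal M$, and the last one is within $O(\sqrt\eps)$ of $\Phi^w(m)$. All of them lie in $\calS$ by Step~1. Letting $\eps\to0$ gives $\Phi^w(m)\in\calS$.

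The differential of $w\mapsto\Phi^w(m)$ at $0$ is onto the tangent space of $\Sigma$ at $m$. Hence $\Sigma\cap\calS$ is open in $\Sigma$. It is also closed, and the claim follows.

\step{3} Let $(p,m)$ and $(p',m')$ be positive pairs, on any finite sets, with $D(p\mid m)\le h$ and $0<\Ent(p'\mid m')\le\Ent(p\mid m)$. Moving $m$ along the segment towards $p$ does not increase $D$, by (a). So we may assume that the two entropies are equal. Apply Step~2 to the vector $p\otimes p'$, which has at least four entries. The vectors $m\otimes p'$ and $p\otimes m'$ lie on the same level set, and by (a) their costs are $D(p\mid m)$ and $D(p'\mid m')$. Thus $D(p'\mid m')\le h$.

Let $r$ be the supremum of $\Ent$ over the positive pairs with $D\le h$. We have shown that a positive pair with $\Ent<r$ has $D\le h$. The case $\Ent=r$ follows from (b) by moving $m$ towards $p$, or is trivial if $r=0$. So (i) holds for positive pairs, and for all pairs by Lemma~\ref{lem:finite}.
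\end{proof}

\subsection{A simple coin tossing counter-example}\label{sec:coin}

Here we use a fixed $h$, a deterministic sample size, and the accuracy criterion of~\cite[Section~5]{CHR}. Let $N^\ast(\eta\mid\mu)$ be the smallest $N$ such that, for i.i.d.\ $X_i\sim\mu$,
\[
\sup_{\eta(\varphi^2)=1}\P\Big(\Big|\frac1N\sum_{i=1}^N\varphi(X_i)\frac{\eta}{\mu}(X_i)-\eta(\varphi)\Big|\ge\frac12\Big)\le\frac12 ,
\]
with $N^\ast=\infty$ unless $\eta\ll\mu$.

Let $\pi$ be uniform on $[0,1]^n$, let $T$ be the proportion of coordinates above $\frac12$, and let $\calC=\{\eta:\eta(T)\ge\frac34\}$. Then (H) holds, $\mu_\ast=2^{-n}3^{nT}\pi$, and $h_\ast=n(\frac34\ln3-\ln2)$. Let $\mathcal A$ be the set of targets $\pi(\,\cdot\mid A)\in\calC$ with $\pi(A)=2^{-n}$.

\begin{Pro}
Every $\eta\in\mathcal A$ satisfies $\e^{\Ent(\eta\mid\mu_\ast)}<1.76^n$ and $N^\ast(\eta\mid\pi)\le8\cdot2^n$. However,
\[
\inf_{\mu}\sup_{\eta\in\mathcal A}N^\ast(\eta\mid\mu)\ge2^n,\qquad\sup_{\eta\in\mathcal A}N^\ast(\eta\mid\mu_\ast)\ge2\cdot4^n .
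\]
\end{Pro}
\begin{proof}
By~\eqref{eq:pyth}, $\e^{\Ent(\eta\mid\mu_\ast)}\le(4\cdot3^{-3/4})^n<1.76^n$. With proposal $\pi$ the estimator has variance at most $2^n/N$, and Chebyshev's inequality gives the second bound.

Suppose that $\eta(A_1)\ge\frac14$, and take $\varphi=\one_{A_1}/\sqrt{\eta(A_1)}$. The error is at least $\frac12$ when no draw falls in $A_1$. Hence $N^\ast(\eta\mid\mu)\ge1/(2\mu(A_1))$.

For an arbitrary $\mu$, apply Lemma~\ref{lem:pur} with $K(\cdot\,,1)=2^{-n-1}$, $K(\cdot\,,2)=\frac12\one_{T=1}$, the remaining mass on $\dagger$, $y_1=y_2=2^n$ and $y_\dagger=0$. Here $\eta_0=\frac12\pi+\frac12\pi(\,\cdot\mid T=1)\in\calC$. We get $\eta\in\mathcal A$ with $\eta(A_1)=\frac12$ and $\mu(A_1)\le2^{-n-1}$.

For $\mu_\ast$, let $A$ be the union of a quarter $A_1$ of $\{T=0\}$ and three quarters of $\{T=1\}$. Then $\eta=\pi(\,\cdot\mid A)\in\mathcal A$, $\eta(A_1)=\frac14$ and $\mu_\ast(A_1)=4^{-n-1}$.
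\end{proof}

The last target is in the spirit of~\cite{GW}. It does not contradict~\cite{CD}: its log-weight is constant for the proposal $\pi$, but not concentrated for the proposal $\mu_\ast$.

\section{Different costs in the objective and in the constraint}\label{sec:two}

\subsection{Entropy constraint}

The optimality of $\mu_\ast$ extends to every objective, as long as the targets are selected by their entropy.

\begin{Pro}\label{pr:keep}
Assume (H), that $\calC$ contains an entropy minimizer $\mu_\ast$, and that $h_\ast\le h<\infty$. For every cost $D$, the proposal $\mu_\ast$ minimizes $\W_h^{D,\Ent}(\,\cdot\mid\pi)$. The minimum is $R-h$, where $R$ is the supremum of $D(p\mid m)$ over positive pairs with $\Ent(p\mid m)\le h-h_\ast$.
\end{Pro}
\begin{proof}
By~\eqref{eq:pyth} and Lemma~\ref{lem:finite}, the value at $\mu_\ast$ is at most $R-h$.

Conversely, $\rho=\mu_\ast/\pi$ is a function of $T$, because $\pi(\rho\mid T)\pi$ lies in $\calC$ and has no larger entropy. So (H) holds with $\mu_\ast$ as the reference. Fix a proposal $\mu$ and a positive pair with $\Ent(p\mid m)\le h-h_\ast$. Apply Lemma~\ref{lem:pur} with this reference, $K(x,\cdot\,)=m$ and $y=p/m$. We obtain $\eta\in\calC$ with $D(\eta\mid\mu)\ge D(p\mid m)$ and $T\sharp\eta=T\sharp\mu_\ast$. It satisfies the constraint, since
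\[
\Ent(\eta\mid\pi)=\Ent(\eta\mid\mu_\ast)+\eta(\ln\rho)=\Ent(p\mid m)+h_\ast\le h.\qedhere
\]
\end{proof}

\subsection{R\'enyi constraint}

A saving for the variance can also be obtained under a R\'enyi constraint of higher order. It is then governed by a third order, which is less than $1$.

\begin{Pro}
Assume (H), and let $1<\alpha<\beta\le\infty$. Define $c>0$ and $\gamma\in(0,1)$ by
\[
\frac1c=\frac1{\alpha-1}-\frac1{\beta-1},\qquad\gamma=\frac1{1+c}.
\]
Suppose that $\eta_0=f\pi$ minimizes $\Ent_\gamma(\,\cdot\mid\pi)$ over $\{\eta\in\calC:\eta\ll\pi\}$, and that $f$ is bounded. Then
\[
\min_\mu\W_\infty^{\Ent_\alpha,\Ent_\beta}(\mu\mid\pi)=-\Ent_\gamma(\eta_0\mid\pi),
\]
and the minimum is attained by $\mu\propto f^\gamma\pi$.
\end{Pro}
\begin{proof}
Note that $c\gamma=1-\gamma$. In Lemma~\ref{lem:step}, take $L=s+cZ/(\beta-1)$ with $s$ large. A direct computation gives
\[
\Psi_{\Ent_\alpha}(L+Z)-\Psi_{\Ent_\beta}(L)=\tfrac1c\ln\E\,\e^{cZ}.
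\]
Using~\eqref{eq:zk}, with $k\to\infty$ and then $\eps\to0$, we see that the worst-case log-cost of any $\mu$ is at least $\frac1c\ln\eta_0(g^{-c})$. H\"older's inequality $\pi(f^\gamma)\le\eta_0(g^{-c})^\gamma\pi(g)^{1-\gamma}$ gives the lower bound.

Now let $g=f^\gamma/\pi(f^\gamma)$ and $\eta=f'\pi\in\calC$. The concave function $t\mapsto\pi\big(((1-t)f+tf')^\gamma\big)$ on $[0,1]$ is maximal at $0$. Monotone convergence of its difference quotients gives $\eta(f^{\gamma-1})\le\pi(f^\gamma)$. Hence $\eta\ll g\pi$ and $\eta(g^{-c})\le\pi(f^\gamma)^{1+c}$. H\"older's inequality under $\eta$, applied to the product $f'\cdot g^{-1}$, yields
\[
\Ent_\alpha(\eta\mid g\pi)-\Ent_\beta(\eta\mid\pi)\le\tfrac1c\ln\eta(g^{-c})\le-\Ent_\gamma(\eta_0\mid\pi).\qedhere
\]
\end{proof}

The optimization over $g$ is the one in Campbell's coding theorem~\cite{Cam}. For the variance and targets with bounded weights ($\alpha=2$, $\beta=\infty$) one finds $\gamma=\frac12$, so the square root of the Hellinger projection is an optimal proposal. The order $\gamma$ tends to $1$ as $\alpha\downarrow1$, which corresponds to~\cite{CHR}. It tends to $0$ as $\alpha\uparrow\beta$, which corresponds to Theorem~\ref{th:main2}.

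\appendix

\section{A purification lemma}\label{app:pur}

Lemma~\ref{lem:pur} rests on a conditional form of the purification theorem of Dvoretzky, Wald and Wolfowitz~\cite{DWW}, which we prove by the extreme point method of Lindenstrauss~\cite{Lin}. As in~\cite{CHR}, we use the existence of independent complements~\cite[Theorem~10.8.3]{Bog}: if the conditional distributions of a probability given $T$ are atomless, there is a measurable $S:E\to[0,1]$ which, under that probability, is uniform and independent of $T$.

\begin{proof}[Proof of Lemma~\ref{lem:pur}]
Write $K_i=K(\cdot\,,i)$. Consider the set of $k\in L^\infty(\pi)^I$ such that $k_i\ge0$, $\sum_ik_i=1$, and
\[
\pi(k_i\mid T)=\pi(K_i\mid T),\qquad\pi(gk_i)=\pi(gK_i)\qquad\text{for all }i\in I .
\]
It is non-empty, convex and weak-$\ast$ compact, so it has an extreme point $k$.

Suppose that $k$ is not $\{0,1\}$-valued. Then $k_i,k_j\ge\tau>0$ on a set $B$ of positive measure, for some $i\ne j$. The conditional distributions of $\pi(\,\cdot\mid B)$ given $T$ are atomless; let $S$ be an independent complement for this probability. Some non-zero linear combination $v$ of $\one_B(S-\frac12)$ and $\one_B(S^2-\frac13)$ satisfies $\pi(gv)=0$ and $|v|\le\tau$. It also satisfies $\pi(v\mid T)=0$. So $(k_i,k_j)$ can be replaced with $(k_i\pm v,k_j\mp v)$, which contradicts extremality.

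Thus $k_i=\one_{A_i}$ for a partition $(A_i)$ of $E\setminus E_0$. We have $\pi(A_i)=m_i$ and $\mu(A_i)=\pi(gK_i)\le(\mu K)_i$. The densities of $\eta$ and $\eta_0$ have the same conditional expectation given $T$, so $T\sharp\eta=T\sharp\eta_0$.

The kernel that sends $A_i$ to $i$ and coincides with $K$ on $E_0$ maps $\eta,\pi,\mu$ to $p,m,\mu K$. The kernel $i\mapsto\pi(\,\cdot\mid A_i)$, defined arbitrarily when $m_i=0$, maps $(p,m)$ back to $(\eta,\pi)$. The claims on $D$ follow from (a).
\end{proof}

\section{A coupling lemma}\label{app:coupling}

Part (i) of Lemma~\ref{lem:coupling} is classical rotation sampling~\cite{FH}. Part (ii) is related to complete mixability~\cite{WW}, which asks for an exactly constant sum.

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
(i) Let $q$ be the quantile function of $\lambda$, extended to $[0,1]$ by its limits. Let $U$ be uniform, and put $Z_j=q(U+j/n\bmod1)$. Both $\sum_jZ_j$ and $n\bar\lambda$ lie between $\sum_{j=0}^{n-1}q(j/n)$ and $\sum_{j=1}^nq(j/n)$, which differ by at most $b$.\medskip

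(ii) The differences of points in the support of $\lambda$ generate a dense subgroup of $\R$. So the support contains points $x_1,\dots,x_k,y_1,\dots,y_k$ with
\[
d=\sum_{i=1}^k(y_i-x_i)\in(0,\eps/2].
\]
Choose an integer $M\ge(\max|V|+b)/d$ and put $r=\eps/(8Mk)$. For $x$ in the support, let $\lambda_x$ be $\lambda$ conditioned on $[x-r,x+r]$. For $n$ large enough there is a probability $\lambda'\ll\lambda$ such that
\begin{equation}\label{eq:split}
n\lambda=(n-2Mk)\lambda'+M\sum_{i=1}^k(\lambda_{x_i}+\lambda_{y_i}).
\end{equation}
By (i), there are $n-2Mk$ variables of law $\lambda'$ whose sum is a constant plus a centered variable $R$ with $|R|\le b$. Let $U'$ be uniform on $[0,1)$ and independent of these variables and of $V$. Set $J=\lfloor(V-R)/d+U'\rfloor$. Then
\[
\E J=0,\qquad|J|\le M,\qquad|R+Jd-V|\le d .
\]
Given all the above, draw for each $i$ a further $M-J$ variables of law $\lambda_{x_i}$ and $M+J$ variables of law $\lambda_{y_i}$. We now have $n$ variables. By~\eqref{eq:split} and $\E J=0$, the expectation of their empirical distribution is $\lambda$. After an independent uniform permutation, each of them therefore has law $\lambda$.

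Their sum is within $2Mkr=\eps/4$ of $c+R+Jd$, for a deterministic constant $c$. Taking expectations gives $|n\bar\lambda-c|\le\eps/4$. Hence the sum is within $d+\eps/2\le\eps$ of $n\bar\lambda+V$.
\end{proof}

\end{document}
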